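# Banded square roots of tapered autocovariance matrices and a bootstrap for noninvertible linear processes

Claude

*Autonomous unpublished manuscript*

A tapered autocovariance matrix with $m$ nonzero lags is the covariance matrix of up to $2^m$ moving averages of order $m$. The linear process bootstrap in effect uses one of them, and we ask what the others can represent. We show that they are asymptotically dense among all filters that have the spectrum of the data, whatever their phase. This flexibility is created by sampling error, and it can disappear when the true autocovariances are used. For uncorrelated data, density holds if and only if the banding parameter $l$ satisfies $l\log l/\log n\to\infty$, and at the critical order the phase becomes available one harmonic at a time. As an application, we choose the square root whose residuals are least normal. The resulting bootstrap reproduces the law of a linear process that need not be causal or invertible, and it is valid for smooth statistics of the centred data, including higher-order moments.

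**Keywords:** Autocovariance matrix; linear process bootstrap; spectral factorization; all-pass process; random polynomial.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are observed from a centred stationary process with autocovariances $\gamma_k$, and put $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-k}X_tX_{t+k}$. Building on Wu and Pourahmadi (2009), McMurry and Politis (2010) estimate the covariance matrix of the sample by
$$\hat\Sigma_{\kappa,l}=\big[\kappa((s-t)/l)\,\hat\gamma_{|s-t|}\big]_{s,t=1}^n,$$
where $\kappa$ is a flat-top taper. Their linear process bootstrap (LPB) whitens the data with a square root of this matrix, resamples, and recolours. They work with the Cholesky factor, and their Remark 4 raises the possibility of other roots.

Being banded and Toeplitz, a positive definite $\hat\Sigma_{\kappa,l}$ is typically the covariance matrix of many moving averages. The Cholesky factor corresponds to the invertible one. If the data come from an arbitrary linear filter, is that filter close to one of the others?

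There is a good reason to expect that it is not. Pass iid noise of unit variance through the all-pass filter
$$A(z)=\frac{z-\phi}{1-\phi z},\qquad 0<|\phi|<1. \tag{1}$$
The output is uncorrelated, and the only finite moving average filters with its covariances are the delays $\pm z^k$. So no banded root of the *true* matrix resembles (1). We show that some banded root of the *estimated* matrix does. Estimation error gives the lag-window polynomial a ring of spurious zeros, and any phase can be built by reflecting a suitable subset of them.

The choice of root matters for resampling. Kreiss *et al.* (2011) showed that the autoregressive sieve can fail for the autocovariances of a linear process. Jentsch and Politis (2013) found the same defect in the LPB and avoided it by resampling blocked data. The factorizations of McMurry and Politis (2018) and Krampe *et al.* (2018) estimate the Wold filter. Krampe *et al.* obtain validity for generalized autocovariances of two-sided linear processes by matching a fourth moment, but their bootstrap does not recover the phase.

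Reflecting zeros is a classical device (Lippi and Reichlin, 1994), as is using non-normality to determine phase (Donoho, 1981; Lii and Rosenblatt, 1982). Closest to our procedure is Tugnait (1986), who searches among the spectrally equivalent versions of a fitted rational model. There the true filter belongs to the model. Here it does not, and the useful zeros estimate nothing. To our knowledge, the set of filters that they generate has not been studied.

Section 2 states the density theorem, and Section 3 shows how wide the band must be. Section 4 gives a rule for choosing a root, Section 5 treats the validity of the bootstrap, and the proofs are collected in Section 6.

## 2. THE BANDED SQUARE ROOTS

We take $\kappa$ to be either the rectangle $1\{|x|\le1\}$ or the trapezoid $\min\{1,(2-|x|)_+\}$. Put $w_k=\kappa(k/l)$, and let $m$ be the last lag with nonzero weight, so that $m=l$ or $m=2l-1$. Define
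$$g(z)=\sum_{k\in\mathbb Z}\gamma_kz^k,\qquad \hat g(z)=\sum_{|k|\le m}w_k\hat\gamma_{|k|}z^k .$$
We write $\mathbb T$ for the unit circle, $\|\cdot\|$ for the normalized $L^2(\mathbb T)$ norm, $|\cdot|$ for the Euclidean norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$.

Dependence is measured as in Wu (2005), except that we allow it to be two-sided. Let $X_t=G(\epsilon_{t-j}:j\in\mathbb Z)$ with $\epsilon_j$ iid. Let $\delta(j)$ be the $L^4$ norm of the change in $X_j$ when $\epsilon_0$ is replaced by an independent copy, and put $\Delta(X)=\sum_j\delta(j)$. We assume throughout that
$$\|X_0\|_4+\Delta(X)<\infty,\qquad \min_{\mathbb T}g>0,\qquad l\to\infty,\qquad l=o(n^{1/2}). \tag{2}$$
For causal processes these are essentially the conditions of Theorem 5 in McMurry and Politis (2010).

**DEFINITION 1.** A *banded root* is a real polynomial $B(z)=\sum_{j=0}^mb_jz^j$ with $B(z)B(1/z)=\hat g(z)$. Equivalently, the $n\times(n+m)$ Toeplitz matrix $T=[b_{s-t}]$, with $1\le s\le n$ and $1-m\le t\le n$, satisfies $TT^{\mathsf T}=\hat\Sigma_{\kappa,l}$. The set of banded roots is denoted by $\mathcal B_n$.

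By Lemma 1 below, $\sup_{\mathbb T}|\hat g-g|\to_P0$ and $P[\hat\gamma_m=0]\to0$. We therefore work on the event that $\hat g>0$ on $\mathbb T$ and $\hat\gamma_m\ne0$. On this event $\hat g$ has $m$ zeros $z_1,\ldots,z_m$ in the open unit disc, and the invertible root $\hat H$ is a positive multiple of $\prod_j(1-\bar z_jz)$. The elements of $\mathcal B_n$ are
$$\pm\hat H\,\Pi_S,\qquad\text{where}\quad \Pi_S(z)=\prod_{\zeta\in S}\frac{z-\zeta}{1-\bar\zeta z}, \tag{3}$$
and $S$ runs over the subcollections of the zeros that are closed under conjugation.

A *factor* of $g$ is a function $A(z)=\sum_{j\in\mathbb Z}a_jz^j$ in $L^2(\mathbb T)$ with real coefficients and $|A|^2=g$ almost everywhere. Its phase may be any odd measurable function. A sign or a delay can be absorbed into the innovations, so we measure approximation by
$$e_n(A)=\min_{B\in\mathcal B_n}\ \inf_{k\in\mathbb Z}\ \|B-z^kA\| .$$

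**THEOREM 1.** *Assume* (2) *and one of the following.*

- [i] $\sum_{k\ge1}k^\alpha|\gamma_k|<\infty$ *for some* $\alpha>1$*, and* $l\ge n^{1/(2\alpha)}$.
- [ii] $\gamma_k$ *decays geometrically, and* $l\ge c_0\log n$*, where* $c_0$ *is a sufficiently large constant depending only on* $g$.
- [iii] $\gamma_k=0$ *for all* $k\neq0$*, and* $l\log l/\log n\to\infty$.

*Then* $e_n(A)\to_P0$ *for every factor* $A$ *of* $g$.

**REMARK 1.** The process need not be linear, and $A$ need have no connection with the way the data were generated. The tapered estimate supplies a finite list of moving averages, all with exactly the estimated covariances, which eventually comes close to any given filter compatible with the spectrum.

## 3. THE CRITICAL BANDWIDTH

For uncorrelated data all the zeros are spurious, and the effect of the bandwidth can be described exactly. For an integer $K\ge0$, let $\mathcal E_K$ be the set of functions
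$$e^{i\omega}\mapsto\pm\gamma_0^{1/2}\exp\Big\{ik\omega+i\sum_{j=1}^Kt_j\sin j\omega\Big\},\qquad k\in\mathbb Z,\quad t_1,\ldots,t_K\in\mathbb R .$$

**THEOREM 2.** *Assume* (2)*, suppose that* $\gamma_k=0$ *for* $k\ne0$*, and put* $\tau_n=2m\log m/\log n$.

- [i] *If* $\liminf\tau_n>K$*, then* $e_n(A)\to_P0$ *for every* $A\in\mathcal E_K$.
- [ii] *If* $\limsup\tau_n<K+1$*, then* $\max_{B\in\mathcal B_n}\inf_{A\in\mathcal E_K}\|B-A\|\to_P0$*. Moreover, for every factor* $A\notin\mathcal E_K$ *there is a* $c>0$ *such that* $P[e_n(A)>c]\to1$.

Thus, when $\tau_n$ tends to a non-integer $\tau$, the factors that can be approximated are precisely those in $\mathcal E_{\lfloor\tau\rfloor}$. The filter (1) has phase $\omega+2\sum_{j\ge1}j^{-1}\phi^j\sin j\omega$, so it lies in no $\mathcal E_K$. Applying Theorem 2 along subsequences gives the following.

**COROLLARY 1.** *Let* $X$ *be generated by the filter* (1)*, and assume* (2)*. Then* $e_n(A)\to_P0$ *if and only if* $l\log l/\log n\to\infty$.

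**REMARK 2.** The bandwidth rule in Section 4 of McMurry and Politis (2010) consults only the correlogram, and it keeps $l$ bounded for uncorrelated data. The zeros then tend to the origin, and every root is close to a monomial. To recover phase one must keep lags that are known to be pure noise. Raising $l$ to order $\log n$ costs only a logarithmic factor in their operator norm bound.

## 4. SQUARE ROOT SELECTION

In this section and the next, the process is linear:
$$X_t=\sum_{j\in\mathbb Z}a_j\epsilon_{t-j},\qquad \sum_j|a_j|<\infty,\qquad A(z)=\sum_ja_jz^j\neq0\ \text{ on }\mathbb T. \tag{4}$$
The innovation law $F$ has mean zero, variance one and a finite fourth moment. It may be discrete, and it may be the standard normal law $\Phi$. We write $d_p$ for the Mallows (Wasserstein) distance of order $p$.

Filtering brings iid noise closer to normality, which suggests choosing the root whose residuals are least normal. This is the principle of Donoho (1981), used here with a distance studied by Mallows (1972) and Tanaka (1973). It leads to the following algorithm.

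1. For each $B\in\mathcal B_n$, let $\beta_j$ be the Fourier coefficients of $1/B$. Compute $W_t=\sum_{|j|\le2m}\beta_jX_{t-j}$ for $2m<t\le n-2m$.
2. Let $\hat F_B$ be the empirical law of the $W_t$, standardized to have mean zero and variance one.
3. Let $\hat B$ maximize $d_2(\hat F_B,\Phi)$ over $\mathcal B_n$.
4. Draw $Z_t^*$ iid from $\hat F_{\hat B}$, and put $X_t^*=\sum_{j=0}^m\hat b_jZ^*_{t-j}$.

The bootstrap sample has covariance matrix exactly $\hat\Sigma_{\kappa,l}$, and no new tuning parameter is needed. Up to sign there are at most $2^m$ candidates, which is polynomial in $n$ when $l=O(\log n)$.

Let $P_X$ be the law of $X$, and let $P^*_B$ be the law produced by step 4 when the root $B$ is used. We compare them in the quadratic Ornstein distance $\bar d$ of Gray *et al.* (1975). This is the infimum of $\|Y_0-Y_0'\|_2$ over jointly stationary processes $(Y,Y')$ with the two given laws. Convergence in $\bar d$ means that entire paths can be coupled with a small error per observation.

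**THEOREM 3.** *Assume* (2) *and* (4)*. If* $F=\Phi$*, then* $\max_{B\in\mathcal B_n}\bar d(P_B^*,P_X)\to_P0$*. If* $F\ne\Phi$*, the following are equivalent.*

- [i] $e_n(A)\to_P0$.
- [ii] $\bar d(P^*_{\hat B},P_X)\to_P0$.
- [iii] $\bar d(P^*_{B_n},P_X)\to_P0$ *for some data-dependent choice of* $B_n\in\mathcal B_n$.

**COROLLARY 2.** *Under* (4) *and the conditions of Theorem* 1*,* $\bar d(P^*_{\hat B},P_X)\to_P0$*. For the filter* (1) *with non-normal innovations, under* (2)*, some choice of banded root achieves this if and only if* $l\log l/\log n\to\infty$.

## 5. BOOTSTRAP VALIDITY

Closeness in $\bar d$ does not by itself control fluctuations of order $n^{-1/2}$, so validity requires a separate result. For $h:\mathbb R^{p+1}\to\mathbb R$, consider
$$T_n=\frac1{n-p}\sum_{t=1}^{n-p}h(X_t-\bar X,\ldots,X_{t+p}-\bar X),\qquad \vartheta=Eh(X_0,\ldots,X_p).$$
Let $T_n^*$ and $\vartheta^*$ be the same quantities for the process of step 4.

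**THEOREM 4.** *Assume* (4) *and the conditions of Theorem* 1*. Let* $h$ *be three times continuously differentiable, with second and third derivatives of order* $O(1+|x|^{\nu-2})$ *for an integer* $\nu\ge2$*. If* $E\epsilon_0^{4\nu}<\infty$ *and* $l^{2\nu}=o(n)$*, then the Prokhorov distance between the law of* $n^{1/2}(T_n-\vartheta)$ *and the bootstrap law of* $n^{1/2}(T^*_n-\vartheta^*)$ *tends to zero in probability. In particular, if the former has a continuous limit law, then*
$$\sup_x\big|P[n^{1/2}(T_n-\vartheta)\le x]-P^*[n^{1/2}(T_n^*-\vartheta^*)\le x]\big|\to_P0 .$$

The case $\nu=2$ covers autocovariances and joint empirical characteristic functions. General $\nu$ covers all joint central moments of order up to $\nu$.

For example, under (1) the sample variance has asymptotic variance $2+\kappa_4$, where $\kappa_4$ is the fourth cumulant of $F$. Treating the data as independent, as the invertible root does in the limit, gives $2+\kappa_4\sum_ja_j^4$ instead. The selected root gives the correct limit law.

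**REMARK 3.** The method also remains valid for the mean. Indeed, $n^{1/2}\bar X^*$ is a weighted sum of the $Z_t^*$ with weights at most $\{(m+1)\hat\gamma_0/n\}^{1/2}$, its variance tends to $g(1)$, and Lemma 7 gives Lindeberg's condition. We do not claim validity for the joint law of $\bar X$ and $T_n$, because convergence in $L^2(\mathbb T)$ does not fix the sign of $\hat B(1)$. Nor do we give rates of convergence or study finite-sample performance.

## 6. TECHNICAL PROOFS

Constants $C$ and $c$ do not depend on $n$. We use two known inequalities.

The first is that of Efron and Stein (1981). If $\Psi$ is a square integrable function of independent variables, and $\Psi_j$ does not involve the $j$th of them, then $\operatorname{var}\Psi\le\sum_j\|\Psi-\Psi_j\|_2^2$.

The second is Proposition 1 of El Machkouri *et al.* (2013). For a centred process $Y$ of the form described in Section 2,
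$$\Big\|\sum_tc_tY_t\Big\|_4\le \sqrt8\,|c|\,\Delta(Y). \tag{5}$$

### 6.1. The spurious zeros

Put $\xi_k=n^{1/2}(\hat\gamma_k-E\hat\gamma_k)$.

**LEMMA 1.** *Under* (2)*,* $\|\sum_{k=0}^mc_k\xi_k\|_2\le C|c|$ *for all complex vectors* $c$*. If* $c=c^{(n)}$ *are real unit vectors supported on* $[m/2,m]$*, then every subsequential limit law of* $\sum_kc_k\xi_k$ *is a nondegenerate normal law.*

**PROOF.** Let $Y,Y'$ be as in (5), and let $M$ be a matrix with Frobenius norm $|M|$. A superscript $j$ means that $\epsilon_j$ has been replaced by an independent copy. This replacement changes $Y^{\mathsf T}MY'$ by
$$\sum_s(Y_s-Y_s^j)\sum_tM_{st}Y'_t+\sum_t(Y'_t-Y_t'^{\,j})\sum_sM_{st}Y^j_s .$$
Bound each product by Hölder's inequality and (5), and sum the squares over $j$ by Young's convolution inequality. The Efron–Stein inequality then gives
$$\operatorname{var}(Y^{\mathsf T}MY')\le C|M|^2\Delta(Y)^2\Delta(Y')^2. \tag{6}$$
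This proves the first claim.

For the second, $\sum_kc_k\xi_k$ is the centred version of $X^{\mathsf T}MX$ with $M_{st}=c_{|s-t|}/(2\sqrt n)$. Here $|M|^2\to1/2$, each row has squared norm at most $1/n$, and the operator norm is at most $(m/n)^{1/2}$.

Fix a large $L$, and put $X'_t=E[X_t\mid\epsilon_{t-L},\ldots,\epsilon_{t+L}]$. By dominated convergence, $\Delta(X-X')\to0$ as $L\to\infty$. Divide $1,\ldots,n$ into alternating runs of lengths $L^2$ and $2L$. Let $M'$ be $M$ with the rows and columns of the short runs set to zero, so that $|M-M'|^2\le C/L$. By (6), replacing $(X,M)$ by $(X',M')$ changes the centred form by an amount that is small in $L^2$ for large $L$, uniformly in $n$.

The long runs of $X'$ are independent. Once $m/2>L^2$, the form $X'^{\mathsf T}M'X'$ is affine in each of them. Replace them one at a time by Gaussian vectors with the same covariances. For fixed $L$, the part of the form involving the current run has third absolute moment $O(n^{-3/2})$, by independence and the Marcinkiewicz–Zygmund inequality. Taylor expansion shows that the expectation of a smooth test function changes in total by $O(n^{-1/2})$.

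For large $L$, applying (5) to $X-X'$ puts the eigenvalues of the covariance matrix of $X'$ in $[\frac12\min g,\,2\max g]$. The Gaussian form is therefore $\sum_i\lambda_i(\eta_i^2-1)$, with $\eta_i$ iid standard normal, $\max_i|\lambda_i|\to0$, and $\sum_i\lambda_i^2$ between two positive constants that do not depend on $L$. Its limit laws are normal, and letting $L\to\infty$ completes the proof. □

We next locate the circle on which the noise in $\hat g$ has order one. Define $r=r_n\in(0,1)$ and the unit vector $v$ by
$$\sum_{k=1}^mw_k^2r^{-2k}=n,\qquad v_k=n^{-1/2}w_kr^{-k}.$$
Since $w_l=1$ and $w_m\ge1/m$,
$$r^{-2l}\le n,\qquad n/m\le r^{-2m}\le nm^2. \tag{7}$$
In particular $r^m\to0$, and hence $m(1-r)\to\infty$.

**LEMMA 2.** *Assume* (2)*. Suppose that condition* [i] *or* [ii] *of Theorem* 1 *holds, or that the process is uncorrelated. Let* $L_n\to\infty$*, and call a point* $\zeta$ *with* $|\zeta|=r$ *good if* $\hat g(\zeta e^{u/m})=0$ *for some complex* $u$ *with* $|u|\le L_n$*. Then*
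$$\sup_{|\zeta|=r}P[\zeta\text{ is not good}]\to0 .$$
*If* $r\to0$*, then with probability tending to one all such points are good.*

**PROOF.** Take any sequence $\zeta=re^{i\theta}$, with $\theta=\theta_n$. At $z=\zeta e^{u/m}$,
$$\hat g(z)=E\hat g(z)+n^{-1/2}\sum_{k=0}^mw_k\xi_kz^k+\sum_{k=1}^mv_k\xi_ke^{-ik\theta}e^{-uk/m}. \tag{8}$$
We claim that the first term is $\mu+o(1)$, locally uniformly in $u$, where $\mu=\mu_n$ is bounded away from $0$ and $\infty$ in modulus.

- For an uncorrelated process, $\mu=\gamma_0$.
- Under [i], $r\to1$ and $w_kr^{-k}\le n^{\min(k/l,1)/2}\le l^{\alpha\min(k/l,1)}\le Ck^\alpha$. Dominated convergence gives the claim with $\mu=g(e^{i\theta})$.
- Under [ii], choose $r_0<1$ such that $\sum_k|\gamma_k|r_0^{-|k|}<\infty$ and $g\neq0$ on $r_0\le|z|\le1$. If $c_0\ge1/\{2\log(1/r_0)\}$, then $r\ge r_0$ by (7). Dominated convergence gives the claim with $\mu=g(\zeta)$.

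By Lemma 1, the second term of (8) has $L^2$ norm at most $Ce^{|u|}(m/n)^{1/2}$.

For the third term, fix $0<\eta<1/2$. If $k\le(1-2\eta)m$ and $k'=k+\lfloor\eta m\rfloor$, then $w_{k'}\ge\eta$, and so $v_k\le\eta^{-1}r^{\lfloor\eta m\rfloor}v_{k'}$. Therefore
$$\sum_{k\le(1-2\eta)m}v_k^2\to0. \tag{9}$$
It follows that $\sum_kv_k^2|e^{-uk/m}-e^{-u}|^2\to0$, locally uniformly in $u$. With $\Xi=\sum_kv_k\xi_ke^{-ik\theta}$, Lemma 1 now gives
$$\hat g(\zeta e^{u/m})=\mu+\Xi e^{-u}+o_P(1). \tag{10}$$
The remainder is analytic in $u$, and its $L^2$ norm tends to zero locally uniformly. By Cauchy's formula, its supremum over any fixed disc is $o_P(1)$.

One of the vectors $(v_k\cos k\theta)$ and $(v_k\sin k\theta)$ has squared norm at least $1/2$. By (9) and Lemma 1, both $\Xi$ and $1/\Xi$ are $O_P(1)$. Hence the principal value $u_0=\log(-\Xi/\mu)$ is $O_P(1)$. The main term of (10) equals $\mu(1-e^{u_0-u})$. It vanishes at $u_0$ and has modulus at least $c$ on $|u-u_0|=1$. Rouché's theorem gives the first claim.

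If $r\to0$, the process is uncorrelated. Since $v_{m-j}\le(j+1)r^jv_m$, we have $\sum_{k<m}v_k\to0$ and $v_m\to1$. Then (10) holds with $\Xi=v_m\xi_me^{-im\theta}$, and with a remainder bounded for all $\theta$ by
$$e^{|u|}\Big(\sum_{k<m}v_k|\xi_k|+n^{-1/2}\sum_{k\le m}|\xi_k|\Big)=e^{|u|}o_P(1).$$
The same argument thus applies to all $\theta$ simultaneously. □

### 6.2. Building a phase

We first place zeros at will on the circle of radius $r$, and then move them to zeros of $\hat g$. Approximation by polynomials with zeros on a prescribed curve goes back to MacLane (1949) and Korevaar (1964). Adding a polynomial to its reversal is a classical device, used for this purpose by Rubinstein (1968). We need a version that is uniform in $r$.

**LEMMA 3.** *Let* $\psi$ *be a sine polynomial of degree at most* $K$*, and let* $D$ *be sufficiently large in terms of* $\psi$ *and* $K$*. For any* $r\in(0,1)$*, let* $q$ *be the least even integer with* $q\ge D^2r^{-K}/(1-r)$*. There are* $q/2$ *angles* $\theta_j\in(0,\pi)$*, at distance at least* $1/q$ *from each other and from* $0$ *and* $\pi$*, such that* $S_0=\{re^{\pm i\theta_j}\}$ *satisfies*
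$$\sup_\omega\big|\Pi_{S_0}(e^{i\omega})-e^{iq\omega+i\psi(\omega)}\big|\le C_\psi/D .$$

**PROOF.** Write $\psi(\omega)=-2\operatorname{Im}f(e^{i\omega})$, where $f(z)=\sum_{k=1}^Kf_kz^k$ has real coefficients. Put $s=\sum_k|f_k|$ and $N=\lceil Dr^{-K}\rceil$, and define
$$R(z)=\{1+f(z/r)/N\}^N,\qquad Q(z)=R(z)+z^qR(1/z).$$
For large $D$ we have $KN\le q/2$. Hence $Q$ is a real polynomial of degree $q$ with $Q(0)=1$.

On $\mathbb T$ we have $|f(z/r)|/N\le1/2$. So $R(e^{i\theta})$ has a smooth argument $\chi(\theta)$ with $\chi(0)=\chi(\pi)=0$ and $|\chi'|\le2Ksr^{-K}\le q/4$. Moreover,
$$Q(e^{i\theta})=R(e^{i\theta})\{1+e^{i(q\theta-2\chi(\theta))}\}.$$
The function $q\theta-2\chi(\theta)$ increases from $0$ to $q\pi$ on $[0,\pi]$, with derivative at most $3q/2$. It passes through $q/2$ odd multiples of $\pi$, at angles $\theta_j$ with the stated separation. The points $e^{\pm i\theta_j}$ account for all zeros of $Q$. Thus $Q(rz)=\prod_{\zeta\in S_0}(1-\bar\zeta z)$, and
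$$\Pi_{S_0}(z)=z^q\,\overline{Q(rz)}/Q(rz),\qquad z\in\mathbb T .$$

For $z\in\mathbb T$, $R(rz)=\{1+f(z)/N\}^N=e^{f(z)}+O(1/D)$. The maximum principle, applied to $z^{KN}R(1/z)$, gives
$$|(rz)^qR(1/(rz))|\le r^{q-KN}\max_{\mathbb T}|R|\le r^{q/2}e^{sr^{-K}}\le\exp\{-(D^2/2-s)r^{-K}\}.$$
Hence $Q(rz)=e^{f(z)}+O(1/D)$ uniformly in $r$ and $z$, which proves the lemma. □

**LEMMA 4.** *If* $S=\{\zeta_j\}$ *and* $S'=\{\zeta'_j\}$ *are finite collections of equal size in the open unit disc, then* $\|\Pi_S-\Pi_{S'}\|^2\le C\sum_j|\zeta_j-\zeta'_j|$*, with an absolute constant* $C$*. If* $S$ *consists of* $J$ *conjugate pairs of modulus* $r$*, then* $\|\Pi_S-1\|^2\le4J(1-r)$.

**PROOF.** On $\mathbb T$ we have $\Pi_{S'}/\Pi_S=e^{-2i\operatorname{Im}\Lambda}$, where
$$\Lambda(z)=\sum_j\{\log(1-\bar\zeta'_jz)-\log(1-\bar\zeta_jz)\}=z\int\frac{d\sigma(w)}{1-\bar wz}.$$
Here $\sigma$ is a complex measure on the segments $[\zeta_j,\zeta_j']$, with total variation at most $V=\sum_j|\zeta_j-\zeta'_j|$. For $|z|<1$ the integrand is harmonic in $w$. Sweeping by the Poisson kernel therefore replaces $\sigma$ by a measure on $\mathbb T$ of no larger variation.

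Kolmogorov's theorem states that the Cauchy transform of such a measure exceeds $t$ in modulus on a subset of $\mathbb T$ of measure at most $CV/t$ (Cima *et al.*, 2006, Ch. 3). Consequently
$$\|\min(|\Lambda|,1)\|^2\le\int_0^12t\,(CV/t)\,dt=2CV,$$
which gives the first bound. For the second, $\|\Pi_S-1\|^2=2-2\Pi_S(0)=2(1-r^{2J})$. □

Let $H$ be the outer function with $|H|^2=g$ and $H(0)>0$. The arguments of $\hat H$ and $H$ are the conjugate functions of $\frac12\log\hat g$ and $\frac12\log g$. Conjugation is a contraction on $L^2(\mathbb T)$, so
$$\|\hat H-H\|\to_P0. \tag{11}$$

**LEMMA 5.** *Under the conditions of Lemma* 2*, if* $mr^K\to\infty$*, then* $e_n(He^{i\psi})\to_P0$ *for every sine polynomial* $\psi$ *of degree at most* $K$.

**PROOF.** By passing to subsequences, we may assume either that $r\to0$ or that $r$ is bounded away from zero. Fix $D$, and take $q$ and $S_0$ from Lemma 3. In both cases $mr^K(1-r)\to\infty$, so $q/m\to0$. Apply Lemma 2 with $L_n=(m/q)^{1/2}$.

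Move each good point $re^{i\theta_j}$ to a zero $re^{i\theta_j+u_j/m}$ of $\hat g$, and move its conjugate to the conjugate zero. Discard the $J$ remaining pairs. We have
$$|u_j|/m\le(mq)^{-1/2}=o(1/q),\qquad 1/q\le1-r .$$
For large $n$ the new points are therefore distinct, nonreal and inside the unit disc. They form a collection $S$ that is admissible in (3).

The total displacement is $O((q/m)^{1/2})=o(1)$. If $r\to0$, then $J=0$ with probability tending to one. Otherwise $q(1-r)$ is bounded, and Lemma 2 gives $E[J(1-r)]\to0$. In either case Lemma 4 yields $\|\Pi_S-\Pi_{S_0}\|\to_P0$. Together with Lemma 3 and (11), this gives
$$\|\hat H\Pi_S-z^qHe^{i\psi}\|\le C/D+o_P(1).$$
Since $D$ is arbitrary, the lemma follows. □

**PROOF OF THEOREM 1.** Under [i] or [ii], $r$ is bounded away from zero. Under [iii], (7) gives $r\ge n^{-1/(2l)}=l^{-o(1)}$. In all three cases $mr^K\to\infty$ for every $K$.

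Any factor can be written as $A=He^{i\varphi}$ with $\varphi$ odd and bounded. The partial Fourier sums $\psi$ of $\varphi$ are sine polynomials, and they converge to $\varphi$ in $L^2$. Since $|e_n(A)-e_n(He^{i\psi})|\le C\|\varphi-\psi\|$, Lemma 5 completes the proof. □

**PROOF OF THEOREM 2.** Here $H=\gamma_0^{1/2}$. By (7), $mr^K\ge m^{1-K/\tau_n-K/m}$, so part [i] follows from Lemma 5.

For part [ii], choose $\lambda>1/(K+1)$ with $\lambda\limsup\tau_n<1$, and put $r_1=m^{-\lambda}$. For large $n$ we have $r_1^{-m}=n^{\lambda\tau_n/2}\le n^{1/2-c}$, and $m=O(\log n)$. Hence
$$\sup_{r_1\le|z|\le1}|\hat g(z)-\gamma_0|\le2r_1^{-m}n^{-1/2}\sum_{k=0}^m|\xi_k|\to_P0 .$$
With probability tending to one, all the zeros in the disc thus have modulus below $r_1$. For any admissible $S$,
$$\Pi_S(e^{i\omega})=\exp\Big\{i|S|\omega+2i\sum_{k\ge1}\frac{\sin k\omega}{k}\sum_{\zeta\in S}\zeta^k\Big\}.$$
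The terms with $k>K$ contribute $O(mr_1^{K+1})=o(1)$, uniformly in $S$ and $\omega$. With (11), this proves the first assertion.

The set $\mathcal E_K$ is invariant under delays, so it remains to show that it is closed. Consider a norm convergent sequence in $\mathcal E_K$. If its parameters $(k,t_1,\ldots,t_K)$ are bounded, the limit lies in $\mathcal E_K$. Otherwise, along a subsequence, the phases are $\lambda_j\Psi_j$, where $\lambda_j\to\infty$, $\Psi_j\to\Psi$ in $C^2[-\pi,\pi]$, and $\Psi'$ is a nonzero cosine polynomial. Integration by parts away from the finitely many zeros of $\Psi'$ shows that $e^{i\lambda_j\Psi_j}\to0$ weakly. This contradicts convergence in norm. □

### 6.3. Selection

For $u\in\ell^2$, let $F_u$ be the law of $\sum_ju_j\epsilon_j$. The inequality in the next lemma is that of Mallows (1972) and Tanaka (1973). We also need its stability.

**LEMMA 6.** *Let* $F$ *be any law with mean zero and variance one. If* $|u|=1$*, then* $d_2(F_u,\Phi)\le d_2(F,\Phi)$*. If* $F\ne\Phi$ *and* $d_2(F_u,\Phi)\to d_2(F,\Phi)$ *along a sequence of unit vectors, then* $\max_j|u_j|\to1$ *along that sequence.*

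**PROOF.** Realize $\epsilon_j$ as $T(\eta_j)$, with $\eta_j$ iid standard normal and $T$ nondecreasing. This coupling is optimal. The pair $\sum_ju_j(\epsilon_j,\eta_j)$ has the same covariance matrix as $(\epsilon_1,\eta_1)$, which proves the inequality.

For the second claim, order the coordinates by decreasing modulus, and pass to a subsequence that converges coordinatewise to some $u^\circ$. Put $\sigma^2=1-|u^\circ|^2$. By Lindeberg's theorem the pairs converge in law to
$$(Y,N)=\sum_ju^\circ_j(\epsilon_j,\eta_j)+\sigma(G_1,G_2),$$
where $(G_1,G_2)$ is an independent normal vector with that same covariance matrix. Second moments are preserved, so the convergence holds in $d_2$, and $(Y,N)$ is an optimal coupling of its marginals. Since $N$ is normal, $Y=f(N)$ for some function $f$. The covariance matrix is nonsingular because $F\neq\Phi$, and this forces $\sigma=0$.

Expand $T=\sum_kt_kH_k$ and $f=\sum_kf_kH_k$ in Hermite polynomials. Projection on the $k$th Wiener chaos gives
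$$t_k\sum_ju_j^\circ H_k(\eta_j)=f_kH_k\Big(\sum_ju_j^\circ\eta_j\Big).$$
Choose $k\ge2$ with $t_k\ne0$, so that also $f_k\ne0$. Taking the inner product with $H_{k-1}(\eta_1)\eta_2$ gives $(u_1^\circ)^{k-1}u^\circ_2=0$. Hence $|u_1^\circ|=1$. □

For $B\in\mathcal B_n$, let $u(B)$ be the coefficient sequence of $U_B=A|B|/(B|A|)$. It is a real unit vector.

**LEMMA 7.** *Assume* (2) *and* (4)*. If* $E\epsilon_0^{4\nu}<\infty$ *and* $l^{2\nu}=o(n)$ *for an integer* $\nu\ge1$*, then*
$$\max_{B\in\mathcal B_n}d_{2\nu}(\hat F_B,F_{u(B)})\to_P0 .$$

**PROOF.** Let $y$ range over the vectors indexed by $|j|\le2m$ with $|y|\le C$. Let $\hat G_y$ be the empirical law of $(y*X)_t$ over $2m<t\le n-2m$, and let $G_y=F_{y*a}$ be the true law. We first show that
$$\sup_yd_{2\nu}(\hat G_y,G_y)\to_P0. \tag{12}$$

The difference between the moments of order $2\nu$ is the inner product of $y^{\otimes2\nu}$ with an array of $(4m+1)^{2\nu}$ centred averages of products $X_{t-j_1}\cdots X_{t-j_{2\nu}}$. Since $a$ is summable, the Efron–Stein inequality shows that each average has variance $O(1/n)$, uniformly in the indices. The difference is therefore $O_P(m^\nu n^{-1/2})=o_P(1)$, uniformly in $y$.

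Let $X'$ be obtained by truncating (4) to $|j|\le m$. The same calculation with $\nu=1$ shows that the empirical and true second moments of $y*(X-X')$ tend to zero, uniformly in $y$. The vectors $(X'_{t-j})_{|j|\le2m}$ are iid along each residue class of $t$ modulo $6m+1$. For $N$ iid vectors in $\mathbb R^k$, the expected maximal discrepancy over half-spaces is at most $C(k/N)^{1/2}$ (Devroye and Lugosi, 2001, Chs 3–4). Averaging over the residue classes gives a bound of $Cm/\sqrt n\to0$. Thus the Lévy distance between $\hat G_y$ and $G_y$ is $o_P(1)$, uniformly in $y$.

The laws $G_y$ have bounded moments of order $4\nu$, so they are relatively compact for $d_{2\nu}$. Convergence in $d_{2\nu}$ is equivalent to weak convergence together with convergence of the moment of order $2\nu$ (Bickel and Freedman, 1981, Lemma 8.3). A subsequence argument now gives (12).

Finally, $1/B(z)=B(1/z)/\hat g(z)$. Replacing $1/\hat g$ by the $m$th Fejér mean of $1/g$ shows that $1/B$ is within $o_P(1)$ of a trigonometric polynomial of degree $2m$, uniformly in $B$. Hence $y=(\beta_j)_{|j|\le2m}$ satisfies $|y*a-u(B)|\to_P0$, uniformly in $B$. Also $d_{2\nu}(F_u,F_{u'})\le C|u-u'|$, by the Marcinkiewicz–Zygmund inequality. The lemma follows from (12), because $F_{u(B)}$ has mean zero and variance one, so that standardization has a negligible effect. □

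**PROOF OF THEOREM 3.** Lemma 7 applies with $\nu=1$.

If $F=\Phi$, then $F_{u(B)}=\Phi$ for all $B$. Coupling the innovations puts $P_B^*$ within $o_P(1)$ of the Gaussian law with spectrum $\hat g$, uniformly in $B$. That law is within $\|\hat g^{1/2}-g^{1/2}\|$ of $P_X$.

Now let $F\ne\Phi$. We have $|B|/|A|\to_P1$ uniformly, and
$$\min_{k,\pm}\|U_B\mp z^{-k}\|^2=2-2\max_j|u_j(B)| .$$
So a sequence of roots approaches $A$, up to sign and delay, if and only if $\max_j|u_j(B)|\to_P1$.

Assume [i]. By Lemma 7, some root has $d_2(\hat F_B,\Phi)\to_Pd_2(F,\Phi)$. The definition of $\hat B$ and Lemma 7 then give $d_2(F_{u(\hat B)},\Phi)\ge d_2(F,\Phi)-o_P(1)$. By Lemma 6, $\max_j|u_j(\hat B)|\to_P1$. The bootstrap law is unchanged by a delay of the filter, or by a simultaneous change of sign of the filter and the innovations. After these changes,
$$\|\hat B-A\|\to_P0,\qquad d_2(\hat F_{\hat B},F)\to_P0. \tag{13}$$
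Coupling the innovations optimally gives
$$\bar d(P^*_{\hat B},P_X)\le\|\hat B\|\,d_2(\hat F_{\hat B},F)+\|\hat B-A\|,$$
which proves [ii]. Clearly [ii] implies [iii].

Assume [iii]. By Wiener's lemma, $1/A$ has summable coefficients. Applied to $X$, this filter returns $\epsilon$. Applied to the bootstrap process, it therefore gives a marginal law that converges to $F$ in $d_2$. That marginal is the law of a weighted sum of the $Z_t^*$, whose weights have norm $\|B_n/A\|\to_P1$. The inequality of Lemma 6, applied to $\hat F_{B_n}$, yields $d_2(\hat F_{B_n},\Phi)\ge d_2(F,\Phi)-o_P(1)$. Lemmas 7 and 6 now give $\max_j|u_j(B_n)|\to_P1$, and [i] follows. □

### 6.4. Validity

We have no bound on $\sum_j|\hat b_j|$, so the usual short-range dependence arguments do not apply to the bootstrap process. The next lemma requires only that the transfer function be bounded. For a process $Y$ and a sequence $b$, write
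$$\mathbf Y_t=(Y_t,\ldots,Y_{t+p}),\qquad \mathbf b_t=(b_t,\ldots,b_{t+p}),\qquad S(Y)=\sum_{t=1}^nh(\mathbf Y_t).$$

**LEMMA 8.** *Let* $h$ *and* $\epsilon$ *be as in Theorem* 4*. Let* $B=B_n$ *be nonrandom functions, uniformly bounded on* $\mathbb T$*, with real coefficient sequences* $b$.

- [i] *Let* $(Z_j,\epsilon_j)$ *be iid pairs, depending on* $n$*, with* $EZ_0=0$*,* $EZ_0^2=1$ *and* $\|Z_0-\epsilon_0\|_{2\nu}\to0$*. Then* $\operatorname{var}\{S(b*Z)-S(b*\epsilon)\}=o(n)$.
- [ii] *Let* $X=a*\epsilon$ *with* $a$ *summable. If* $\|B-A\|\to0$ *and the coordinates of* $\mu=E\nabla h(\mathbf X_0)$ *sum to zero, then* $\operatorname{var}\{S(b*\epsilon)-S(X)\}=o(n)$.

**PROOF.** Put $Y=b*Z$. A superscript $(j)$ means that the $j$th innovation is set to zero, and $D_j\Psi=\Psi-\Psi^{(j)}$. Both $Y_t$ and $Y_t^{(j)}$ are bounded in $L^{2\nu}$. Let $f$ be $h$ or one of its first partial derivatives. Taylor's theorem gives
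$$D_jf(\mathbf Y_t)=Z_j\,\mathbf b_{t-j}\cdot\nabla f(\mathbf Y_t^{(j)})+R_{tj},$$
$$\mathbf b_{t-j}\cdot\nabla f(\mathbf Y_t^{(j)})=\mathbf b_{t-j}\cdot\nabla f(\mathbf Y_t)+R'_{tj},$$
with $|R_{tj}|+|R'_{tj}|\le C|\mathbf b_{t-j}|^2(1+|Z_j|+|\mathbf Y_t^{(j)}|)^\nu$. Since $Z_j$ is independent of $Y^{(j)}$, any finitely supported weights $c$ satisfy
$$\Big\|\sum_tc_tD_jf(\mathbf Y_t)\Big\|_2\le\Big\|\sum_tc_t\,\mathbf b_{t-j}\cdot\nabla f(\mathbf Y_t)\Big\|_2+C\sum_t|c_t||\mathbf b_{t-j}|^2. \tag{14}$$
Because $B$ is bounded, Parseval's identity gives, for any vectors $y_t$,
$$\sum_j\Big|\sum_t\mathbf b_{t-j}\cdot y_t\Big|^2\le C\sum_t|y_t|^2. \tag{15}$$
Square (14) and sum over $j$, using (15) for the first term and Young's inequality for the second. By the Efron–Stein inequality,
$$\operatorname{var}\sum_tc_tf(\mathbf Y_t)\le C|c|^2. \tag{16}$$

*Part* [i]. Put $Y'=b*\epsilon$, and subtract the expansions for $Y$ and $Y'$, with $f=h$. The vectors $(Z_j,\mathbf Y^{(j)}_t)$ and $(\epsilon_j,\mathbf Y_t'^{(j)})$ are uniformly $o(1)$ apart in $L^{2\nu}$, and the latter is bounded in $L^{4\nu}$. By continuity of the Hessian and uniform integrability, corresponding remainders differ by $o(1)|\mathbf b_{t-j}|^2$ in $L^2$, uniformly in $t$ and $j$.

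Let $V_j=\sum_{t=1}^n\mathbf b_{t-j}\cdot\nabla h(\mathbf Y_t)$, and define $V'_j$ likewise. Using independence as in (14),
$$\|D_jS(Y)-D_jS(Y')\|_2\le\|Z_0-\epsilon_0\|_2\|V_j\|_2+\|V_j-V'_j\|_2+o(1)\sum_{t=1}^n|\mathbf b_{t-j}|^2 .$$
By (15), $\sum_j\|V_j\|_2^2=O(n)$, and
$$\sum_j\|V_j-V'_j\|_2^2\le CnE|\nabla h(\mathbf Y_0)-\nabla h(\mathbf Y'_0)|^2=o(n).$$
The Young and Efron–Stein inequalities finish this part.

*Part* [ii]. Now put $Y=b*\epsilon$, and fix $L$. Split $D_jS(Y)-D_jS(X)$ into the terms with $|t-j|\le L$ and the remaining terms. We bound the sum over $j$ of the squared $L^2$ norms of each piece.

The terms with $|t-j|\le L$ contribute $o(n)$, because $\|Y_t-X_t\|_{2\nu}\le C|b-a|\to0$, and the same holds with any innovation set to zero. The remaining terms for $X$ contribute at most $Cn(\sum_{|i|>L}|\mathbf a_i|)^2$, because $\|D_jh(\mathbf X_t)\|_2\le C|\mathbf a_{t-j}|$.

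For the remaining terms for $Y$, use (14) with $c_t=1\{1\le t\le n,\ |t-j|>L\}$. Put
$$s_L=\sum_{|i|>L}|\mathbf b_i|^2\to\sum_{|i|>L}|\mathbf a_i|^2,\qquad \mu_n=E\nabla h(\mathbf Y_0)\to\mu .$$
The last term of (14) contributes at most $Cns_L^2$. In the first term on its right side, write $\nabla h=(\nabla h-\mu_n)+\mu_n$. By (16), the centred part contributes at most $Cns_L$. The constant part contributes $n$ times the integral, against the $n$th Fejér kernel, of
$$\Big|B(z)\sum_{k=0}^p\mu_{n,k}z^{-k}-\sum_{|i|\le L}(\mathbf b_i\cdot\mu_n)z^i\Big|^2 .$$
Since $B$ is bounded and $\sum_k\mu_k=0$, this integral converges to $|\sum_{|i|\le L}\mathbf a_i\cdot\mu|^2$. As $L\to\infty$, that limit tends to $|A(1)\sum_k\mu_k|^2=0$.

Divide all the bounds by $n$, let $n\to\infty$ and then $L\to\infty$, and apply the Efron–Stein inequality. □

**PROOF OF THEOREM 4.** By Lemma 7, the second convergence in (13) holds in $d_{2\nu}$, and it also holds when $F=\Phi$. Passing to almost surely convergent subsequences, we may regard the data as fixed. We then have $\sup_{\mathbb T}|\hat g-g|\to0$ and $d_{2\nu}(\hat F_{\hat B},F)\to0$, and also $\|\hat B-A\|\to0$ if $F\neq\Phi$.

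In either case the law of $\mathbf X_0^*$ converges to that of $\mathbf X_0$ in $d_{2\nu}$. By (16), the sample average of $\nabla h(\mathbf X^*_t)$ tends in probability to $\mu=E\nabla h(\mathbf X_0)$. Also $E^*(\bar X^*)^2\le\max_{\mathbb T}\hat g/n$.

Put $\tilde h(x)=h(x)-(\sum_k\mu_k)x_0$, and let $\tilde S$ be the corresponding sum. A Taylor expansion in $\bar X^*$ gives
$$n^{1/2}(T_n^*-\vartheta^*)=n^{-1/2}\{\tilde S(X^*)-E^*\tilde S(X^*)\}+o_{P^*}(1).$$
The same expansion holds for $T_n$. The coordinates of $E\nabla\tilde h(\mathbf X_0)$ sum to zero, so both parts of Lemma 8 apply to $\tilde h$.

Part [i] allows us to replace $X^*$ by $\hat b*\epsilon$, where $\epsilon$ is now a fresh iid sequence with law $F$. If $F\ne\Phi$, part [ii] allows us to replace this in turn by $a*\epsilon$, which proves the theorem.

If $F=\Phi$, the laws of $\hat b*\epsilon$ and $X$ are unchanged when their filters are replaced by $\hat g^{1/2}$ and $g^{1/2}$. The latter has summable coefficients by the Wiener–Lévy theorem, and part [ii] applies to this pair. □
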